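# Unbalanced Gromov–Wasserstein between Curved Spaces: Transported Mass and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unbalanced Gromov–Wasserstein divergence (UGW) matches the parts of two spaces that look alike and discards the rest. We ask what it matches when no open parts are alike. We consider two $n$-dimensional Riemannian manifolds with separated ranges of sectional curvature, and a cost which forbids distortions larger than $\delta$, such as the Hellinger–Kantorovich cost. We prove that the transported mass has exact order $\delta^{\min\{(n-1)/2,\,n/3\}}$, so that dimension three is critical. From dimension four on, the whole support of an optimal plan collapses to one pair of points at scale $\delta^{1/3}$. A variational problem for the difference of the curvature tensors then gives this pair and the exact asymptotics of the mass. In dimension three collapse can fail. The main tool is a sharp bound on the volume of an arbitrary set that embeds with additive error $\delta$ into a less curved manifold.

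## 1 Introduction

Matching data that lie in different metric spaces is a basic task in shape analysis and machine learning. The Gromov–Wasserstein (GW) distance [Mémoli, 2011] does so by coupling all the mass of the two spaces. The UGW divergence of Séjourné, Vialard and Peyré [2021] may leave mass unmatched. Its authors observe numerically that it prefers "local structures" when distortion is expensive compared with the destruction of mass. We ask how much mass survives in this regime, and whether it is really local.

**Riemannian mm-spaces.** Let $X$ and $Y$ be complete connected smooth Riemannian manifolds without boundary, of dimensions $n\ge2$ and $N\ge n$. We assume that their sectional curvatures satisfy
$$\sec_X\ \ge\ \kappa\ >\ \kappa'\ \ge\ \sec_Y. \tag{1}$$
Examples are a sphere against a flat torus, and Euclidean against hyperbolic space. The measures are $\mu=f\,\mathrm{vol}_X$ and $\nu=g\,\mathrm{vol}_Y$, with $f,g\ge0$ continuous, compactly supported and nonzero. The constants $c,C>0$ depend only on these data and on the cost below, and $\delta>0$ is small.

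**The UGW divergence and its cut-off.** Let $\lambda:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\lambda(0)=0$, finite on $[0,1)$ and infinite on $(1,\infty)$. The main example is the Hellinger–Kantorovich cost $\lambda(t)=-\log\cos^2(\frac\pi2(t\wedge1))$ of Liero et al. [2018], which is one of the three settings of Séjourné et al. Another is $t^2$ restricted to $[0,1]$. Set
$$\mathcal G_\delta(\pi)=\iint\lambda\Big(\frac{|d_X(x,x')-d_Y(y,y')|}{\delta}\Big)\,d\pi(x,y)\,d\pi(x',y'),$$
$$\mathrm{UGW}_\delta=\min_{\pi\ge0}\ \mathcal G_\delta(\pi)+\mathrm{KL}(\pi_1\otimes\pi_1|\mu\otimes\mu)+\mathrm{KL}(\pi_2\otimes\pi_2|\nu\otimes\nu).$$
Here $\pi_1,\pi_2$ are the marginals of $\pi$, $|\alpha|$ is the mass of $\alpha$, and $\mathrm{KL}(\alpha|\beta)=\int\log\frac{d\alpha}{d\beta}\,d\alpha-|\alpha|+|\beta|$. Minimizers exist because the supports are compact [Séjourné et al., 2021, Proposition 1].

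**Related works and contributions.** Metric and robustness properties of relaxed GW problems are studied by Chhoa et al. [2024] and Gong et al. [2025]. Antony Oliver et al. [2025] show that the conic formulation converges to GW in the opposite limit $\delta\to\infty$.

On the geometric side, Milnor [1969] finds the least multiplicative distortion of a planar map of a spherical cap, and Robinson [2006] gives a four-point obstruction to exact maps. The closest results come from non-Euclidean elasticity. Maor and Shachar [2019] determine the scaling of the elastic energy of thin rods and small balls, and compute a $\Gamma$-limit for balls. Krömer and Müller [2021] treat balls with a curved target. Our limit problem (5) is a nonlocal relative of theirs. In those works the body is prescribed. Here it is the unknown, and may be an arbitrary compact set.

We make two contributions.

- Theorems 1 and 2 give the sharp order of the matchable volume and of the transported mass. The exponent changes regime at $n=3$, with no logarithmic correction.
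- Theorem 3 proves collapse and exact asymptotics for $N=n\ge4$. Proposition 2 shows that this range of dimensions is optimal.

The subject of the paper is $n\ge3$, where we know of no earlier bound of this kind. Surfaces are covered by the same proof and are included for comparison.

The proof uses mixed differences of squared distances, as in the quasilinearization of Berg and Nikolaev [2008]. Passing through an estimate for two separated pieces is an idea from Fourier restriction theory [Tao et al., 1998].

## 2 Transported mass at small cut-off

We first reduce UGW to a problem on probability measures. We then construct a family of competitors, and state that no plan improves on the best of them by more than a constant factor.

### 2.1 Reformulation and competitors

For a probability $p$ on $X\times Y$, write $\mathrm{Ent}(p_1|\mu)=\int\log\frac{dp_1}{d\mu}\,dp_1$ and
$$J_\delta(p)=\tfrac12\mathcal G_\delta(p)+\mathrm{Ent}(p_1|\mu)+\mathrm{Ent}(p_2|\nu).$$

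**Lemma 1.** *The optimal plans are the measures $m_\delta p_\delta$, where $p_\delta$ minimizes $J_\delta$ and $m_\delta=\exp(-\frac12\min J_\delta)$. Moreover $\mathrm{UGW}_\delta=|\mu|^2+|\nu|^2-2m_\delta^2$.*

*Proof.* At $\pi=mp$ the functional equals $|\mu|^2+|\nu|^2+2m^2(J_\delta(p)+\log m^2-1)$. It is minimal at $m^2=e^{-J_\delta(p)}$. ∎

The natural competitors match tubes of length $L$ and width $w$ around two geodesics. Their distortion is $O(Lw^2)$, which allows $w\asymp\sqrt{\delta/L}$. This gives the following bound, proved in Appendix A.

**Proposition 1 (Tubes).** *There is $L_0>0$ such that, for $\delta^{1/3}\le L\le L_0$,*
$$m_\delta\ \ge\ c\,\delta^{(N-n)/2}\cdot L^{(3-n)/2}\,\delta^{(n-1)/2}. \tag{2}$$

For $n=2$ the best tube is the longest. For $n\ge4$ it is the shortest, which is essentially a ball of radius $\delta^{1/3}$. For $n=3$ all lengths give the same order.

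### 2.2 Sharp rates

Set
$$\gamma_n=\min\Big\{\frac{n-1}2,\ \frac n3\Big\}.$$

**Definition 1.** Fix compact sets $K_X\supset\operatorname{spt}\mu$ and $K_Y\supset\operatorname{spt}\nu$, on which constants may also depend. A *$\delta$-matching* is a compact set $Z\subset K_X\times K_Y$ such that $|d_X(x,x')-d_Y(y,y')|\le\delta$ for all $(x,y),(x',y')\in Z$. Its projections are denoted $Z_X$ and $Z_Y$. We call $y$ a *partner* of $x$ if $(x,y)\in Z$.

The following estimate is proved in Appendix B.

**Theorem 1 (Volume of almost isometric sets).** *Every $\delta$-matching satisfies*
$$\mathrm{vol}_X(Z_X)\le C\delta^{\gamma_n},\qquad \mathrm{vol}_Y(Z_Y)\le C\delta^{\gamma_n+N-n}.$$

Both exponents are attained by tubes.

**Theorem 2 (Transported mass).** *One has $m_\delta\asymp\delta^{\gamma_n+(N-n)/2}$. In particular, if $N=n$,*
$$|\mu|^2+|\nu|^2-\mathrm{UGW}_\delta\ \asymp\ \delta^{\min\{n-1,\ 2n/3\}}.$$

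*Proof.* The lower bound is (2), with $L=L_0$ or $L=\delta^{1/3}$. Since $\mathcal G_\delta(p_\delta)$ is finite, the open set $\{|d_X-d_Y|>\delta\}$ is $p_\delta\otimes p_\delta$-null. Hence $Z=\operatorname{spt}p_\delta$ is a $\delta$-matching. Jensen's inequality gives
$$\mathrm{Ent}(p_{\delta,1}|\mu)\ge-\log\mu(Z_X),\qquad \mathrm{Ent}(p_{\delta,2}|\nu)\ge-\log\nu(Z_Y). \tag{3}$$
So $m_\delta^2\le\mu(Z_X)\nu(Z_Y)$, and Theorem 1 concludes. ∎

Using only the second inequality of (3), together with the lower bound on $m_\delta$, we also obtain
$$\mathrm{vol}_X(Z_X)\ \ge\ \exp\big(-\mathrm{Ent}(p_{\delta,1}|\mathrm{vol}_X)\big)\ \ge\ c\,\delta^{\gamma_n}. \tag{4}$$

## 3 Collapse of optimal plans

In this section $N=n$, and we describe where the transported mass is located.

### 3.1 The limit problem

We identify a curvature tensor with the function $R(a,a')=\sec(a,a')\,|a\wedge a'|^2$.

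**Definition 2.** For a curvature tensor $R$ on $\mathbb R^n$ and a Borel map $u:\mathbb R^n\to\mathbb R^n$, let
$$D_R^u(\alpha,\alpha')=\frac{(\alpha-\alpha')\cdot(u(\alpha)-u(\alpha'))+\frac16R(\alpha,\alpha')}{|\alpha-\alpha'|}.$$
Define $\Lambda(R)$ by
$$-2\log\Lambda(R)=\inf_{q,u}\ \frac12\iint\lambda(|D_R^u|)\,q(\alpha)q(\alpha')\,d\alpha\,d\alpha'+2\int q\log q, \tag{5}$$
where $q$ ranges over compactly supported probability densities on $\mathbb R^n$.

Dilating $\alpha$ shows that $\Lambda(tR)=t^{-n/3}\Lambda(R)$ for $t>0$. The next result is proved in Appendix C.

**Theorem 3 (Collapse).** *Assume $N=n\ge4$.*

*(i) The support of every optimal plan has diameter between $c\delta^{1/3}$ and $C\delta^{1/3}$.*

*(ii) One has*
$$\lim_{\delta\to0}\frac{m_\delta}{\delta^{n/3}}=\max_{x,y,U}\ \sqrt{f(x)g(y)}\ \Lambda\big(R^X_x-U^*R^Y_y\big)\ \in(0,\infty),$$
*where the maximum is over points with $f(x)g(y)>0$ and linear isometries $U:T_xX\to T_yY$.*

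*(iii) Every weak limit point of $p_\delta$ is a Dirac mass at a maximizing pair $(x,y)$.*

### 3.2 Sharpness in the dimension

**Proposition 2.** *If $N=n=2$, no weak limit point of $p_\delta$ has an atom. If $X=\mathbb R^3$ and $Y=\mathbb H^3$, there are densities $f,g$ for which no weak limit point is a Dirac mass.*

*Proof.* If a probability $\sigma$ is carried by $A$ and gives mass $\theta$ to $A'\subset A$, Jensen's inequality on $A'$ and on $A\setminus A'$ yields
$$-\mathrm{Ent}(\sigma|\mathrm{vol})\le\theta\log\mathrm{vol}(A')+(1-\theta)\log\mathrm{vol}(A)+\log2. \tag{6}$$

Let $n=2$. By (13) below, the part of $Z_X$ in a ball of small diameter $D$ has volume at most $C\sqrt{D\delta}$. If a limit point had an atom, (6) would contradict (4) for $D$ small enough.

Now let $X=\mathbb R^3$ and $Y=\mathbb H^3$. Take $f,g\le1$, equal to $1$ on balls of radius $\ell+1$. In Fermi coordinates $(t,z)$ along a hyperbolic geodesic,
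$$\cosh d=\cosh|z|\cosh|z'|\cosh(t-t')-\sinh|z|\sinh|z'|\cos\angle(z,z').$$
For $|z|,|z'|\le w$ and $|t-t'|\ge L_0$, the hyperbolic and Euclidean distances are therefore both $|t-t'|+O(w^2)$, uniformly in $t,t'$. For $|t-t'|\le L_0$ they differ by $O(w^2)$, by (10) below. Matching tubes of length $\ell$ and width $c\sqrt\delta$ gives $m_\delta\ge c_0\ell\delta$, with $c_0$ independent of $\ell$.

Suppose that $p_\delta$ tends to a Dirac mass at $(x,y)$ along a sequence. The part of the support lying over $B(x,1)$ has mass tending to $1$. By Theorem 1 and homogeneity, both its projections have volume at most $C_0\delta$, with $C_0$ independent of $\ell$. The projections of the whole support have volume $O(\delta)$. Applying (6) to both marginals gives $\limsup m_\delta/\delta\le2C_0$. This is impossible when $c_0\ell>2C_0$. ∎

## 4 Examples

**Constant curvature.** Suppose that $X$ and $Y$ have constant curvatures $\kappa>\kappa'$ and the same dimension $n\ge4$. Theorem 3 reads
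$$m_\delta\sim\Lambda_n\sqrt{\max f\cdot\max g}\ \Big(\frac{\delta}{\kappa-\kappa'}\Big)^{n/3},$$
where $\Lambda_n$ depends only on $n$ and $\lambda$. In the limit UGW matches one global mode of $f$ with one global mode of $g$, and nothing else.

**Flat maps of a sphere.** Fix $N\ge n$. The largest volume of a subset of $S^n$ that maps to $\mathbb R^N$ with all distances correct up to $\delta$ is of order $\delta^{\gamma_n}$. Extra dimensions in the target do not change the exponent.

**Ricci curvature is not enough.** Let $X=S^2\times S^2$ and $Y=\mathbb R^4$, whose Ricci curvatures are separated. The product of two tube matchings of surfaces gives $m_\delta\ge c\delta\gg\delta^{4/3}$. So (1) cannot be replaced by its Ricci analogue.

## 5 Conclusion and perspectives

Between manifolds of equal dimension and separated curvature, UGW with a small cut-off is always local from dimension four on, and need not be below. Two questions are left open. In dimension three we have the order of the mass, but not its exact asymptotics. For the quadratic cost without cut-off, Proposition 1 still holds, but our upper bound does not apply. Its proof uses the distortion of very close pairs, which an integral cost hardly sees.

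## References

- M. C. Antony Oliver, E. Hartman, T. Needham. Conic formulations of transport metrics for unbalanced measure networks and hypernetworks. arXiv:2508.10888, 2025.
- I. D. Berg, I. G. Nikolaev. Quasilinearization and curvature of Aleksandrov spaces. *Geom. Dedicata* 133, 2008.
- J. Chhoa, M. Ivanitskiy, F. Jiang, S. Li, D. McBride, T. Needham, K. O'Hare. Metric properties of partial and robust Gromov-Wasserstein distances. arXiv:2411.02198, 2024.
- X. Gong, S. Nietert, Z. Goldfeld. Robust alignment via partial Gromov-Wasserstein distances. arXiv:2506.21507, 2025.
- M. Krömer, S. Müller. Scaling of the elastic energy of small balls for maps between manifolds with different curvature tensors. Preprint, 2021.
- M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.* 211, 2018.
- C. Maor, A. Shachar. On the role of curvature in the elastic energy of non-Euclidean thin bodies. *J. Elasticity* 134, 2019. arXiv:1801.02207.
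- F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11, 2011.
- J. Milnor. A problem in cartography. *Amer. Math. Monthly* 76, 1969.
- P. Petersen. *Riemannian Geometry*, 3rd ed. Springer, 2016.
- P. L. Robinson. The sphere is not flat. *Amer. Math. Monthly* 113, 2006.
- T. Séjourné, F.-X. Vialard, G. Peyré. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. *NeurIPS*, 2021. arXiv:2009.04266.
- T. Tao, A. Vargas, L. Vega. A bilinear approach to the restriction and Kakeya conjectures. *J. Amer. Math. Soc.* 11, 1998.

## A Background on Riemannian distances

All local expansions are uniform over compact sets of base points and orthonormal frames. Balls are closed.

### A.1 Local expansions

In normal coordinates one has the classical expansion
$$d^2(\exp a,\exp a')=|a-a'|^2-\tfrac13R(a,a')+E(a,a'), \tag{7}$$
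where $E$ is smooth and $O((|a|+|a'|)^5)$. Also $d(\exp a,\exp a')=|a-a'|\,(1+O(|a|^2+|a'|^2))$. We write $R_v$ for the symmetric matrix with $a\cdot R_va=R(a,v)$. It satisfies $R_vv=0$.

Let $x'=\exp_xv$ with $v$ small, and identify $T_{x'}$ with $T_x$ by parallel transport. Set
$$S_v(a,a')=-\tfrac12d^2(\exp_xa,\exp_{x'}a'),\qquad H_v=\partial_a\partial_{a'}S_v.$$

**Lemma 2.** *For small $v,a,a'$,*
$$H_v(0,0)=I+\tfrac16R_v+O(|v|^3), \tag{8}$$
$$\|H_v(a,a')-H_v(0,0)\|\le C(|a|+|a'|)(|v|+|a|+|a'|). \tag{9}$$

*Proof.* We have $\partial_aS_v(0,a')=\exp_x^{-1}(\exp_{x'}a')$, so $H_v(0,0)=(d_v\exp_x)^{-1}$. The Jacobi equation gives $d_v\exp_x=I-\frac16R_v+O(|v|^3)$, which proves (8). The matrix $H_v(a,a')$ is smooth in $(v,a,a')$. By (7), its first derivatives in $(a,a')$ vanish at $v=a=a'=0$. They are therefore $O(|v|+|a|+|a'|)$, which proves (9). ∎

### A.2 Comparison theorems

Let $\mathrm{sn}_\kappa$ solve $s''+\kappa s=0$, $s(0)=0$, $s'(0)=1$. Put $\mathrm{ct}_\kappa=\mathrm{sn}_\kappa'/\mathrm{sn}_\kappa$ and $\mathrm{md}_\kappa(t)=\int_0^t\mathrm{sn}_\kappa$. We read $\pi/\sqrt\kappa$ as $+\infty$ when $\kappa\le0$. For $0<L<\pi/\sqrt\kappa$ and $\kappa'<\kappa$, one has $\mathrm{ct}_{\kappa'}(L)>\mathrm{ct}_\kappa(L)$. We use the theorems of Myers, Toponogov and Rauch in the following forms [Petersen, 2016].

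**(C1)** If $X$ is complete and $\sec_X\ge\kappa$, then $\operatorname{diam}X\le\pi/\sqrt\kappa$. For every unit-speed geodesic $\zeta$ and every point $x'$, the function $\varphi(t)=d_X(\zeta(t),x')$ satisfies $(\mathrm{md}_\kappa\circ\varphi)''\le\mathrm{sn}_\kappa'\circ\varphi$ in the sense of distributions.

**(C2)** If $\sec_Y\le\kappa'$, a geodesic of length in $(0,\pi/\sqrt{\kappa'})$ has no conjugate points. It thus extends to a smooth family of geodesics joining nearby endpoints $y,y'$. Their length $h(y,y')$ satisfies $\mathrm{Hess}_yh\ge\mathrm{ct}_{\kappa'}(h)$ on $(\nabla_yh)^\perp$.

### A.3 Proof of Proposition 1

Let $\phi(t,z)$ be Fermi coordinates along a geodesic, with $f(\phi(0))>0$. In these coordinates the metric is $I+O(|z|^2)$. We claim that if $w\le L\le L_0$, with $L_0$ small, then for $a,a'$ in $T=[0,L]\times\{|z|\le w\}$,
$$\big|d_X(\phi(a),\phi(a'))-|a-a'|\big|\le CLw^2. \tag{10}$$

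The straight segment gives $d_X\le(1+Cw^2)|a-a'|$. Conversely, take a minimizing geodesic, which stays in the chart. Let $\ell$ be its Euclidean length, and let $W$ be the larger of $w$ and the maximum of $|z|$ along it. Then $\ell\le(1+CW^2)d_X$, and hence $\ell^2\le|a-a'|^2+CL^2W^2$. If $W>4w$, we would also have
$$\ell^2\ge(t-t')^2+(2W-2w)^2\ge|a-a'|^2+2W^2,$$
which is impossible for small $L_0$. So $W\le4w$ and $|a-a'|\le\ell\le(1+Cw^2)d_X$. This proves (10).

Choose Fermi coordinates $\psi$ in $Y$ in the same way, and set $w=c\sqrt{\delta/L}\le L$. Let $p$ be the law of $(\phi(a),\psi(a,b))$, where $a$ is uniform in $T$ and $b$ is independent and uniform in the ball of radius $\delta/20$ of $\mathbb R^{N-n}$. By (10) in both spaces, the distortion is at most $\delta/2$ if $c$ is small. Therefore
$$J_\delta(p)\le C-2\log(Lw^{n-1})-(N-n)\log\delta,$$
which gives (2). ∎

## B Volume of almost isometric sets

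### B.1 Preliminary results

A set of given volume need not contain any regular piece. It does contain long orthogonal chords in nested positions, and this will be enough.

**Lemma 3 (Orthogonal chords).** *Let $A\subset\mathbb R^n$ be compact, of Lebesgue measure $|A|>0$. There are points $a_i^\pm\in A$, $1\le i\le n$, with the following properties.*

1. *The chords $\xi_i=a_i^+-a_i^-$ are nonzero and pairwise orthogonal.*
2. *Their lengths $\ell_i$ satisfy $\prod_i\ell_i\ge|A|$.*
3. *For each $i$, the points $a_j^\pm$ with $j\ge i$ are at mutual distance at most $\ell_i$.*

*Proof.* Let $a_1^\pm$ realize the diameter of $A$. This settles $n=1$. In general, the projection of $A$ on the direction $\xi_1$ lies in an interval of length $\ell_1$. By Fubini's theorem, some hyperplane orthogonal to $\xi_1$ meets $A$ in measure at least $|A|/\ell_1$. Apply the induction hypothesis to this slice. ∎

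Given a $\delta$-matching $Z$, write $\omega(E)=\mathrm{vol}_X(Z_X\cap E)$.

**Proposition 3 (Two separated pieces).** *There are $\varepsilon,r_0,C>0$ with the following property. Let $x_0,x_0'\in Z_X$ be at distance $L\in[\delta/\varepsilon,\,r_0]$, and let $r,r'\le\varepsilon L$. Then*
$$\omega(B(x_0,r))\ \omega(B(x_0',r'))\le C\,r\,r'\,(\delta/L)^{n-1}. \tag{11}$$

*Proof.* We take $\varepsilon<1/10$ and $r_0\le\varepsilon$ small. In Steps 1–3 the constants do not depend on $\varepsilon$.

Let $y_0,y_0'$ be partners of $x_0,x_0'$. Write $x_0'=\exp_{x_0}v$ and $y_0'=\exp_{y_0}\bar v$, so that $|v|=L$ and $\big||\bar v|-L\big|\le\varepsilon L$. We use normal coordinates at the four points, as in Appendix A.1.

We may assume that both volumes in (11) are positive. Lemma 3, applied to the two pieces in coordinates, gives chords $\xi_i=\ell_ie_i$ and $\xi_j'=\ell_j'e_j'$. Here $(e_i)$ and $(e_j')$ are orthonormal bases, $\ell_i\le2r\le L$, and $\ell_j'\le2r'\le L$. Choose a partner for each endpoint. These partners lie within $2\varepsilon L$ of $y_0$ or $y_0'$. Let $\eta_i,\eta_j'\in\mathbb R^N$ be the corresponding chords in coordinates.

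For two chords $\xi=a^+-a^-$ and $\xi'=a'^+-a'^-$, the mixed difference of $S_v$ is
$$\square S_v:=\sum_{\sigma,\tau=\pm}\sigma\tau\,S_v(a^\sigma,a'^\tau)=\int_0^1\!\!\int_0^1\xi^\top H_v(a^-+s\xi,\,a'^-+t\xi')\,\xi'\,ds\,dt. \tag{12}$$

*Step 1: on each piece, long chords are moved by an isometry.* Call $i$ *long* if $\ell_i\ge\delta/(\varepsilon L^2)$. In that case $|\eta_i|\le C\ell_i$.

Let $i\le j$ be long, and apply (12) to $S_0$ and the chords $i,j$, in $X$ and in $Y$. By property 3 of Lemma 3, all distances involved are $O(\ell_i)$. The two mixed differences therefore differ by $O(\delta\ell_i)$. This is $O(\varepsilon L^2\ell_i\ell_j)$, because $j$ is long. By (9), $H_0=I+O(\varepsilon^2L^2)$ at the points considered. Hence
$$\eta_i\cdot\eta_j=\xi_i\cdot\xi_j+O(\varepsilon L^2\ell_i\ell_j).$$

The vectors $\eta_i/\ell_i$ with $i$ long thus have Gram matrix $I+O(\varepsilon L^2)$. They are within $O(\varepsilon L^2)$ of an orthonormal family. Since $N\ge n$, there is a linear isometry $U:\mathbb R^n\to\mathbb R^N$ such that
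$$|\eta_i/\ell_i-Ue_i|\le C\varepsilon L^2\quad\text{for every long }i.$$
Define $U'$ in the same way for the second piece.

*Step 2: large pairs of chords give small matrix entries.* Set
$$M=H^X_v(0,0)-U^\top H^Y_{\bar v}(0,0)\,U'.$$
Call $(i,j)$ *large* if $\ell_i\ell_j'\ge\delta/(\varepsilon L)$. Since $\ell_i,\ell_j'\le L$, both chords of a large pair are long.

Apply (12) to $(\xi_i,\xi_j')$ in $X$ and to $(\eta_i,\eta_j')$ in $Y$. The distances are now $O(L)$, so the mixed differences differ by $O(\delta L)=O(\varepsilon L^2\ell_i\ell_j')$. By (9), each mixed Hessian is within $O(\varepsilon L^2)$ of its value at $(0,0)$. With Step 1 we get
$$|e_i^\top Me_j'|\le C\varepsilon L^2\quad\text{for every large }(i,j).$$

*Step 3: curvature makes $M$ large on a hyperplane.* By (8),
$$M=P-U^\top QU'+O(\varepsilon L^2),\qquad P=I+\tfrac16R^X_v,\quad Q=I+\tfrac{L^2}{6|\bar v|^2}R^Y_{\bar v}.$$
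Both $P$ and $Q$ are symmetric positive definite. The matrix $P$ fixes $v$, and its eigenvalues on $v^\perp$ are at least $1+\kappa L^2/6$. The matrix $Q$ fixes $\bar v$, and its eigenvalues on $\bar v^\perp$ are at most $1+\kappa'L^2/6$.

If $\kappa>0$, let $F=v^\perp$. For a unit vector $e\in F$,
$$|Pe|-|QU'e|\ge(\kappa-\max\{\kappa',0\})L^2/6.$$
If $\kappa\le0$, let $F=\{e:U'e\perp\bar v\}$. For a unit vector $e\in F$,
$$|Pe|-|QU'e|\ge(\kappa-\kappa')L^2/6.$$
In both cases $\dim F\ge n-1$. Since $\|U^\top\|\le1$, we get $|Me|\ge(c-C\varepsilon)L^2|e|$ on $F$, whatever $U$ and $U'$ are.

*Step 4: conclusion.* In the matrix $(e_i^\top Me_j')$, replace the entries at large pairs by zero. By Step 2, this changes the matrix by $O(\varepsilon L^2)$ in norm. Fix $\varepsilon$ small. By Step 3, the new matrix has rank at least $n-1$.

Some term in the expansion of a nonzero minor of order $n-1$ is nonzero. It provides $n-1$ pairs $(i,j)$, in distinct rows and distinct columns, none of which is large. Bounding the two remaining lengths by $2r$ and $2r'$, we obtain
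$$\prod_i\ell_i\prod_j\ell_j'\le4rr'\Big(\frac{\delta}{\varepsilon L}\Big)^{n-1}.$$
Property 2 of Lemma 3 gives (11). ∎

### B.2 Proof of Theorem 1

Cover $K_X$ by finitely many balls of diameter at most $r_0$, and restrict $Z$ to each of them. We may thus assume that $D=\operatorname{diam}Z_X\le r_0$ and that $V=\mathrm{vol}_X(Z_X)>0$.

Let $s$ be the largest number of the form $2^{-k}D$, $k\ge1$, such that $\omega(B(x,s))\le V/2$ for all $x\in Z_X$. Then some $x_1\in Z_X$ has $\omega(B(x_1,2s))>V/2$. In particular $V\le Cs^n$. We claim that
$$V^2\le CD\delta\quad(n=2),\qquad V^2\le Cs^{3-n}\delta^{n-1}\quad(n\ge3). \tag{13}$$

If $s<\delta/\varepsilon$, this follows from $V\le Cs^n$. Otherwise, cover $Z_X\cap B(x_1,2s)$ by at most $C$ balls of radius $\varepsilon s$ centered in $Z_X$. One of them satisfies $\omega(B(x,\varepsilon s))\ge cV$. By the choice of $s$, we also have $\omega(X\setminus B(x,s))\ge V/2$.

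For each $t=2^ks<D$ with $k\ge0$, cover the set $\{x'\in Z_X:t<d_X(x,x')\le2t\}$ by at most $C$ balls of radius $\varepsilon t$ centered in that set. Apply (11) to $B(x,\varepsilon s)$ and each of these balls, and sum:
$$V^2\le C\sum_{t=2^ks<D}s\,t\,(\delta/t)^{n-1}.$$
For $n\ge3$ the sum is geometric and is dominated by its first term. For $n=2$ it equals $s\delta\log_2(D/s)\le D\delta$. This proves (13).

For $n=2$ and $n=3$, (13) is the required bound. For $n\ge4$, use $V\le Cs^n$ when $s\le\delta^{1/3}$, and (13) when $s\ge\delta^{1/3}$. Both give $V\le C\delta^{n/3}$.

It remains to bound $\mathrm{vol}_Y(Z_Y)$. The set
$$\{(\tilde x,y):\ d_X(\tilde x,x)\le\delta\text{ for some }(x,y)\in Z\}$$
is a $3\delta$-matching, after enlarging $K_X$. So the $\delta$-neighborhood of $Z_X$ has volume at most $C\delta^{\gamma_n}$. A maximal family in $Z_X$ with mutual distances larger than $2\delta$ therefore has at most $C\delta^{\gamma_n-n}$ points. Choose a partner for each. The balls of radius $3\delta$ around these partners cover $Z_Y$, so $\mathrm{vol}_Y(Z_Y)\le C\delta^{\gamma_n+N-n}$. ∎

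## C Collapse and the limit problem

Throughout this appendix $N=n\ge4$, $r=\delta^{1/3}$ and $Z=\operatorname{spt}p_\delta$.

### C.1 Preliminary results

By (4), one of the pieces considered in Appendix B.2 has volume $V\ge cr^n$. For that piece, (13) gives $s^{n-3}\le Cr^{n-3}$. Since $n\ge4$, we get $s\le Cr$. Hence there are $(x_0,y_0)\in Z$ and a constant $C_1\ge1$ such that
$$\omega(B(x_0,C_1r))\ge cr^n. \tag{14}$$
We use normal coordinates $a$ at $x_0$ and $b$ at $y_0$. Let $A_0\subset\mathbb R^n$ be the coordinate image of $Z_X\cap B(x_0,C_1r)$.

**Lemma 4 (Rigidity).** *For a suitable orthonormal frame at $y_0$, every $(a,b)\in Z$ with $a\in A_0$ satisfies $|b-a|\le C\delta$.*

*Proof.* By (7), any two such pairs satisfy $|a-a'|^2-|b-b'|^2=O(r^4)$. Since $(0,0)$ is one of them, $a\cdot a'-b\cdot b'=O(r^4)$.

Choose $a_1,\dots,a_n\in A_0$ maximizing $|\det(a_1,\dots,a_n)|$. By Cramer's rule, $A_0\subset\{\sum t_ia_i:|t_i|\le1\}$. So the determinant is at least $cr^n$ in absolute value, and $(a_i/r)$ is a uniformly well-conditioned basis.

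Let $T$ be the linear map sending each $a_i$ to a partner $b_i$. Then $T^\top T=I+O(r^2)$, so $T$ is within $O(r^2)$ of an orthogonal matrix. For any pair $(a,b)$ as above, $(b-Ta)\cdot b_i=O(r^4)$ for all $i$, whence $b=Ta+O(r^3)$. It remains to rotate the frame at $y_0$. ∎

We will use two elementary facts.

**(F1)** A set of measure at least $cr^n$ in $B(0,C_1r)$ meets some line of any prescribed direction in a set of length at least $c'r$. This is Fubini's theorem.

**(F2)** If $\Psi$ is continuous with $\Psi''\le-k<0$ on an interval, and $|\Psi|\le\eta$ on a subset of length $\ell$, then $k\ell^2\le36\eta$. To see this, apply strong concavity to three points of the subset with gaps at least $\ell/3$.

### C.2 Proof of Theorem 3 (i)

The lower bound on the diameter follows from (4). For the upper bound, let $(x',y')\in Z$ and $L=d_X(x_0,x')$. It suffices to prove $L\le Cr$, since $d_Y(y_0,y')\le L+\delta$. Lemma 4 gives
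$$\big|d_X(\exp_{x_0}a,\,x')-d_Y(\exp_{y_0}a,\,y')\big|\le C\delta\qquad\text{for }a\in A_0. \tag{15}$$

*Case 1: $C_1r\le L\le r_1$, where $r_1$ is a small constant.* Write $x'=\exp_{x_0}a'$ and $y'=\exp_{y_0}b'$, and set
$$\Psi(a)=\tfrac12d_X^2(\exp_{x_0}a,x')-\tfrac12d_Y^2(\exp_{y_0}a,y').$$
By (15), $|\Psi|\le C\delta L$ on $A_0$. By (7), on $B(0,C_1r)$,
$$\mathrm{Hess}\,\Psi=-\tfrac13\big(R^X_{a'}-R^Y_{b'}\big)+O(L^3).$$
Take a unit vector $e$ orthogonal to $a'$ and $b'$. Since $|b'|=L+O(\delta)$ and $\delta\le L^3$, assumption (1) gives $\partial_e^2\Psi\le-cL^2$ when $r_1$ is small. Facts (F1) and (F2) yield $L^2r^2\le C\delta L$, that is, $L\le Cr$.

*Case 2: $L\ge r_1$.* We show that this cannot happen for small $\delta$. Otherwise, take a sequence $\delta\to0$ along which the four points converge and $L\to L_*\ge r_1$. By (C1), after lowering $\kappa$ slightly we may assume that $L_*<\pi/\sqrt\kappa$, with still $\kappa>\kappa'$.

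By (C2), the minimizing geodesics between the limits of $y_0$ and $y'$ have no conjugate points. Their initial velocities form a compact set of isolated points, so they are finitely many. Near the limit pair, $d_Y$ is therefore the minimum of finitely many smooth functions as in (C2). Along a subsequence, one of these functions, $h$, satisfies
$$h(\exp_{y_0}a,y')=d_Y(\exp_{y_0}a,y')$$
on a set $A_1\subset A_0$ of measure at least $cr^n$. From here on, constants may depend on the sequence.

Choose a unit vector $e\perp\nabla_yh(y_0,y')$. By (F1), there is a line $a(t)=a_0+te$, with $a_0\in A_1$, that meets $A_1$ in length at least $cr$. We consider $|t|\le2C_1r$. In this range the metric is $I+O(r^2)$ and the Christoffel symbols are $O(r)$. So $\exp_{x_0}a(t)$ stays within $O(r^3)$ of a unit-speed geodesic $\zeta(t)$. Set
$$\Psi(t)=\mathrm{md}_\kappa\big(d_X(\zeta(t),x')\big)-\mathrm{md}_\kappa\big(h(\exp_{y_0}a(t),y')\big).$$

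By (C1), the second derivative of the first term is at most $\mathrm{sn}_\kappa'(L_*)+o(1)$. The second term is smooth. By (C2) and the choice of $e$, its second derivative is at least $\mathrm{sn}_\kappa(L_*)\,\mathrm{ct}_{\kappa'}(L_*)-o(1)$. Hence
$$\Psi''\le\mathrm{sn}_\kappa(L_*)\big(\mathrm{ct}_\kappa(L_*)-\mathrm{ct}_{\kappa'}(L_*)\big)+o(1)\le-c.$$
By (15), $|\Psi(t)|\le C\delta$ whenever $a(t)\in A_1$. Fact (F2) gives $r^2\le C\delta=Cr^3$, a contradiction. ∎

### C.3 Proof of Theorem 3 (ii) and (iii)

Fix orthonormal frames at $x\in X$ and $y\in Y$, which determine an isometry $U$. Let $R=R^X_x-U^*R^Y_y$. To $(\alpha,u)\in\mathbb R^n\times\mathbb R^n$ associate the pair
$$\big(\exp_x(r\alpha),\ \exp_y(r\alpha+\delta u)\big). \tag{16}$$
For two such pairs with bounded parameters, (7) gives
$$d_Y^2-d_X^2=r^4\Big(2(\alpha-\alpha')\cdot(u-u')+\tfrac13R(\alpha,\alpha')\Big)+O(r^5).$$
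Dividing by $\delta(d_X+d_Y)$, we obtain
$$\frac{d_Y-d_X}{\delta}\ \longrightarrow\ \frac{(\alpha-\alpha')\cdot(u-u')+\frac16R(\alpha,\alpha')}{|\alpha-\alpha'|}, \tag{17}$$
locally uniformly on $\{\alpha\ne\alpha'\}$. This remains true for converging base points and frames. Set
$$I_*=\inf_{x,y,U}\ \Big[-2\log\Lambda\big(R^X_x-U^*R^Y_y\big)-\log\big(f(x)g(y)\big)\Big],$$
the infimum being over $f(x)g(y)>0$. We prove that $\min J_\delta+2n\log r\to I_*$.

**Lower bound.** By part (i), we may enlarge $C_1$ so that Lemma 4 applies to all of $Z$. Then $p_\delta$ is the image under (16), based at $(x_0,y_0)$, of a probability $\sigma_\delta$ carried by a fixed bounded set. From any sequence $\delta\to0$, extract a subsequence along which the base points tend to some $(x,y)$, the frames converge, and $\sigma_\delta\rightharpoonup\sigma$.

Let $q_\delta$ and $\tilde q_\delta$ be the laws of $\alpha$ and of $\alpha+r^2u$ under $\sigma_\delta$. Both converge to the first marginal $q$ of $\sigma$. A change of variables gives
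$$\mathrm{Ent}(p_{\delta,1}|\mu)+n\log r\ \ge\ \int q_\delta\log q_\delta-\log(f(x)+o(1)),$$
and similarly for the second marginal, with $\tilde q_\delta$ and $g(y)$.

By Theorem 2, $J_\delta(p_\delta)+2n\log r$ is bounded. On a bounded set, the entropy is bounded below and weakly lower semicontinuous. It follows that $f(x)g(y)>0$ and that $q$ is a density. In particular $\sigma\otimes\sigma$ does not charge $\{\alpha=\alpha'\}$.

Let $D$ denote the right-hand side of (17). Skorokhod's representation, the lower semicontinuity of $\lambda$ and Fatou's lemma give
$$\liminf\mathcal G_\delta(p_\delta)\ge\iint\lambda(|D|)\,d\sigma\,d\sigma.$$
The function $D$ is affine in $(u,u')$, and $\lambda(|\cdot|)$ is convex. By Jensen's inequality, replacing $u$ by its conditional mean given $\alpha$ does not increase this integral. We obtain a competitor in (5), so
$$\liminf\big(\min J_\delta+2n\log r\big)\ \ge\ -2\log\Lambda(R)-\log\big(f(x)g(y)\big)\ \ge\ I_*. \tag{18}$$

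**Upper bound.** Fix $x,y,U$ with $f(x)g(y)>0$, and a pair $(q,u)$ of finite value in (5). We modify it three times, each time increasing the value by an arbitrarily small amount.

1. By Lusin's theorem, condition $q$ on a compact set of probability close to $1$ on which $u$ is continuous. The double integral grows at most by a factor close to $1$, and the entropy changes little. By continuity, $|D_R^u|\le1$ for all distinct points of the new support.
2. For $\tau<1$ close to $1$, replace $q$ by $\tau^{-n}q(\cdot/\tau)$ and $u$ by $\tau^3u(\cdot/\tau)$. This multiplies $D_R^u$ by $\tau^3$ and increases the value by at most $-2n\log\tau$.
3. Replace $u$ by a smooth map within $\eta$ of it on the support. This changes $D_R^u$ by at most $2\eta$. For small $\eta$, the function $\lambda$ is uniformly continuous on $[0,\tau^3+2\eta]$.

We may thus assume that $u$ is smooth and that $\sup|D_R^u|<1$ on the support of $q$. Let $p$ be the image of $q$ under (16), with $u=u(\alpha)$.

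Both sides of (17) are now $O(|\alpha-\alpha'|)$, uniformly in $\delta$. For the left side, this holds because distances in both charts are Euclidean up to a factor $1+O(r^2)$. For the right side, it holds because $R(\alpha,\alpha')=R(\alpha,\alpha-\alpha')$. The convergence in (17) is therefore uniform on the support, and
$$\mathcal G_\delta(p)\to\iint\lambda(|D_R^u|)\,q(\alpha)q(\alpha')\,d\alpha\,d\alpha'.$$
The map $\alpha\mapsto\alpha+r^2u(\alpha)$ tends to the identity in $C^1$ on bounded sets. Hence
$$\mathrm{Ent}(p_1|\mu)+\mathrm{Ent}(p_2|\nu)+2n\log r\to2\int q\log q-\log\big(f(x)g(y)\big).$$
Taking infima gives $\limsup(\min J_\delta+2n\log r)\le I_*$.

**Conclusion.** By Lemma 1, $m_\delta/\delta^{n/3}\to e^{-I_*/2}$, and this limit lies in $(0,\infty)$ by Theorem 2. Both inequalities in (18) must be equalities. So the infimum $I_*$ is attained at every limit of the base points and frames, which proves (ii). By part (i), $p_\delta$ converges along the same subsequence to the Dirac mass at $(x,y)$, which proves (iii). ∎
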